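# Almost sure linear convergence of the feasible SQP-GS algorithm at nondegenerate points of nonsmooth constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible SQP-GS algorithm of Tang, Liu, Jian and Li (Numer Algor 65:1–22, 2014) applies gradient sampling (GS) to nonconvex, nonsmooth constrained optimization. Its theory, like that of the original GS method, concerns cluster points and gives no rate. We study the unmodified algorithm, with a fixed sample size and arbitrary bounded, uniformly positive definite matrices. We prove that, with probability one, convergence to a nondegenerate KKT point is R-linear, every iteration being counted. We then show that nondegeneracy is generic. Suppose that the data are locally Lipschitz, Clarke regular and semialgebraic (or definable in an o-minimal structure). For almost every linear perturbation of the objective and shift of the constraints, almost every bounded run converges R-linearly to a KKT point. Without Clarke regularity such runs still converge, and the rate is linear if the limit is a local minimizer. Unconstrained GS is included as a special case. The rate constant depends on the problem and on its dimension.

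**Keywords** Nonsmooth optimization · Gradient sampling · Feasible algorithm · Linear convergence · Active manifold

**Mathematics Subject Classifications (2020)** 90C30 · 65K05 · 49J52

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\ \ i\in I=\{1,\dots,m\}, \tag{1}$$

whose functions are locally Lipschitz and need be neither smooth nor convex. We write $\mathcal F$ for the feasible set and allow $m=0$.

The *gradient sampling* (GS) algorithm of Burke, Lewis and Overton [1], further analyzed by Kiwiel [2], computes a descent direction from the gradients at $p\ge n+1$ random points near the iterate. Curtis and Overton [3] combined it with a penalty *sequential quadratic programming* (SQP) method. Tang, Liu, Jian and Li [4] replaced the penalty function by the *improvement function*

$$\psi_x(x')=\max\{f(x')-f(x);\ c_i(x'),\ i\in I\} \tag{2}$$

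and obtained a method with feasible iterates and monotone objective values. These papers prove that cluster points are stationary with probability one; see also the survey [5]. They do not say how fast the methods converge.

For smooth data, linear convergence of methods based on (2) goes back to Pironneau and Polak [6], and Bolte and Pauwels [7] obtained rates for SQP methods on semialgebraic programs. For Lipschitz data, sublinear complexity bounds are known for methods that sample along line segments [8, 9]. Grimmer and Jia [10] extended these bounds to problem (1).

Faster rates have been studied mainly without constraints. Helou, Santos and Simões [11] showed that GS achieves a linear decrease on finite max-functions when certain hypotheses hold during the run. Gebken [12] derived rates for the subsequence at which the radius is reduced. Davis and Jiang [13] designed a different method which converges *nearly* linearly near typical minimizers, in the sense that its cost is a power of the logarithm of the accuracy. Kong and Lewis [14] obtained errors of order $e^{-c\sqrt k}$ for an idealized method with exact Goldstein subgradients. For piecewise smooth objectives, some multipoint and bundle-type methods are linearly convergent [15, 16]. We know of no linear rate for the full sequence of a standard GS method on a generic class of nonsmooth problems, with or without constraints.

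In this paper we prove such a rate for the algorithm of [4], without changing it. The matrices in its subproblems need only be bounded and uniformly positive definite. Theorem 1 states that, with probability one, convergence to a nondegenerate KKT point (Definition 1) is R-linear. Theorem 2 treats definable locally Lipschitz data under almost every linear perturbation of the objective and shift of the constraints. With probability one, a bounded run then converges to a KKT point. The rate is linear if the data are Clarke regular or if the limit is a local minimizer.

As in [13], the proof distinguishes progress along an active manifold from progress toward it. The difficulty is that GS has a single sampling radius, which may be far larger than the distance to the manifold, and takes only $p$ samples per function. Two observations overcome this. First, the data are nearly positively homogeneous around the manifold, so a sample that happens to fall in a narrow cone carries the information needed at much smaller scales. Second, the solution of the subproblem is determined by $n+1$ of its constraints. Hence a sample of size $p$ does as well as a very large one with a probability that stays bounded below.

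The results have limits. They are asymptotic, and our bound on the rate deteriorates quickly with $n$, $m$ and $p$, whereas the bounds in [13] are dimension-free. We count iterations and gradient evaluations, but not the function values used by the line search. We also do not claim that the limit is a minimizer.

Section 2 defines nondegeneracy. Section 3 recalls the algorithm and proves the sampling lemma. The linear rate is established in Section 4 and its genericity in Section 5, and Section 6 concludes. Norms are Euclidean, and $\mathbb B_\epsilon(x)$ is the closed ball with center $x$ and radius $\epsilon$.

## 2 Preliminaries

Put $c_0=f$ and $I_0=\{0\}\cup I$. The following assumption is in force throughout.

**Assumption 1** *Each $c_i$, $i\in I_0$, is locally Lipschitz on $\mathbb R^n$ and continuously differentiable on an open set $\mathcal D^i$ of full measure.*

In [4] the sets $\mathcal D^i$ are only required to be open and dense. Full measure ensures that random points of a ball belong to them; see [5]. Let $\mathcal D=\bigcap_i\mathcal D^i$.

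We write $\bar\partial h$ for the Clarke subdifferential and $h'(y;w)$ for the one-sided directional derivative. The function $h$ is *Clarke regular* if $h'(y;w)=\max_{v\in\bar\partial h(y)}v^Tw$ for all $y,w$. A point $x\in\mathcal F$ is a *Fritz John point* if

$$0\in\sum_{i\in I_0}\mu_i\bar\partial c_i(x),\qquad \mu\ge0,\qquad \sum_{i\in I_0}\mu_i=1,\qquad \mu_ic_i(x)=0\ \ (i\in I).$$

It is a *KKT point* if one can take $\mu_0>0$. Every local minimizer is a Fritz John point [17].

For a $C^2$ submanifold $\mathcal M\subset\mathbb R^n$ and $y\in\mathcal M$, let $T_y$ and $N_y$ be the tangent and normal spaces, and let $\Pi_y$ be the orthogonal projector onto $T_y$. The gradient of $h|_{\mathcal M}$ is denoted by $\nabla_{\mathcal M}h(y)\in T_y$.

**Definition 1** Let $x^*\in\mathcal F$, $J=\{i\in I: c_i(x^*)=0\}$ and $J_0=\{0\}\cup J$. We call $x^*$ a *nondegenerate KKT point* if it is a KKT point and lies on a $C^2$ manifold $\mathcal M$ with the following properties. For $i\in J_0$, the restriction $c_i|_{\mathcal M}$ is $C^2$, and $c_i$ is directionally differentiable at the points of $\mathcal M$. As $y\to x^*$ in $\mathcal M$ and $w\to0$ in $\mathbb R^n$, uniformly in $v\in\bar\partial c_i(y+w)$,

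- **(N1)** $\Pi_yv=\nabla_{\mathcal M}c_i(y)+O(\|w\|)$;
- **(N2)** $c_i(y+w)=c_i(y)+c_i'(y;w)+o(\|w\|)$ and $v^Tw\ge c_i'(y;w)-o(\|w\|)$.

Moreover:

- **(N3)** The vectors $\nabla_{\mathcal M}c_i(x^*)$, $i\in J$, are linearly independent. There are $\mu_i^*>0$, $i\in J_0$, with sum one such that $\ell=\sum_{i\in J_0}\mu_i^*c_i$ satisfies $\nabla_{\mathcal M}\ell(x^*)=0$.
- **(N4)** The restriction of $f$ to $\mathcal M^*=\{y\in\mathcal M: c_i(y)=0,\ i\in J\}$ has a nonsingular Hessian at $x^*$.
- **(N5)** There is $\sigma>0$ such that $\ell'(y;w)\ge\sigma\|w\|$ for all $y\in\mathcal M$ near $x^*$ and all $w\in N_y$.

**Remark 1**

(i) For $C^2$ data one can take $\mathcal M=\mathbb R^n$. The definition then asks for linear independence of the active gradients, strict complementarity and a nonsingular reduced Hessian.

(ii) Active manifolds with the sharpness property (N5) go back to Lewis [18]. Condition (N1) is the strong (a)-regularity of [13, 19], and the inequality in (N2) is a form of their (b)-regularity.

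(iii) The data need not be Clarke regular or piecewise smooth, and $x^*$ may be a saddle point.

## 3 The feasible SQP-GS algorithm

Let $x\in\mathcal F\cap\mathcal D$, and put $s_0=0$ and $s_i=-c_i(x)$ for $i\in I$. Then

$$\psi_x(x')=\max_{i\in I_0}\{-s_i+c_i(x')-c_i(x)\}. \tag{3}$$

Fix constants $b\ge a>0$, and let $H$ be symmetric with eigenvalues in $[a,b]$. Given finite sets $\mathcal B_i\subset\mathcal D^i$ containing $x$, the search direction solves

$$\min_{d,z}\ z+\tfrac12d^THd\quad\text{s.t.}\quad -s_i+\nabla c_i(x')^Td\le z,\quad x'\in\mathcal B_i,\ i\in I_0. \tag{4}$$

**Lemma 1** *Subproblem (4) has a unique solution $(d,z)$, and $z\le0$.*

(i) *There are $\mu_i\ge0$ with sum one and $v_i\in\operatorname{co}\nabla c_i(\mathcal B_i)$, $i\in I_0$, such that*

$$a\|d\|^2\le|z|,\qquad \Big\|\sum_{i\in I_0}\mu_iv_i\Big\|^2\le b|z|,\qquad \sum_{i\in I}\mu_is_i\le|z|. \tag{5}$$

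(ii) *If $\|\nabla f(x)\|\le L$, then $\|d\|\le L/a$ and $|z|\le L^2/a$.*

(iii) *There is a set of at most $n+1$ constraints such that deleting any of the others leaves the solution unchanged.*

*Proof* Eliminating $z$ gives a strongly convex problem in $d$, so the solution exists and is unique. The KKT conditions express $-Hd$ as a convex combination of the gradients in the active constraints. Grouping the terms by $i$ and using complementarity, we get

$$Hd=-\sum_i\mu_iv_i,\qquad -z=d^THd+\sum_i\mu_is_i .$$

This proves (i). Part (ii) follows from $a\|d\|^2\le-z\le-\nabla f(x)^Td$. By Carathéodory's theorem, the convex combination can be chosen with at most $n+1$ terms. The KKT conditions remain valid as long as these constraints are kept, which proves (iii). □

Since $s_i\ge0$, the solution also satisfies

$$-s_i+\lambda\max_{x'\in\mathcal B_i}\nabla c_i(x')^Td\le\lambda z,\qquad \lambda\in(0,1],\ i\in I_0. \tag{6}$$

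We now recall the method of [4], with its stopping tolerance set to zero.

**Algorithm 1**

**Step 0.** Choose $\epsilon^0,\nu>0$, $\alpha,\beta,\gamma\in(0,1)$, $p\ge n+1$ and $x^0\in\mathcal F\cap\mathcal D$. Set $k=0$.

**Step 1.** Choose $H^k$. For each $i\in I_0$, let $\mathcal B_i$ consist of $x^k$ and $p$ points drawn uniformly from $\mathbb B_{\epsilon^k}(x^k)$, all draws being independent.

**Step 2.** Compute the solution $(d^k,z^k)$ of (4) with $x=x^k$ and $H=H^k$.

**Step 3.** If $|z^k|\le\nu(\epsilon^k)^2$, set $\epsilon^{k+1}=\gamma\epsilon^k$, $\lambda^k=0$, $x^{k+1}=x^k$, and go to Step 5. Otherwise set $\epsilon^{k+1}=\epsilon^k$.

**Step 4.** Let $\lambda^k$ be the largest $\lambda\in\Lambda=\{1,\beta,\beta^2,\dots\}$ with

$$\psi_{x^k}(x^k+\lambda d^k)<\alpha\lambda z^k. \tag{7}$$

Set $x^{k+1}=x^k+\lambda^kd^k$ if this point is in $\mathcal D$. Otherwise take $x^{k+1}\in\mathcal D$ within distance $\min\{\lambda^k,\epsilon^k\}\|d^k\|$ of it, with $\psi_{x^k}(x^{k+1})\le\alpha\lambda^kz^k$.

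**Step 5.** Increase $k$ by one and go to Step 1.

**Assumption 2** *The matrices $H^k$ are symmetric with eigenvalues in $[a,b]$. The choices in Steps 1 and 4 are measurable and do not depend on later samples.*

Let $\mathcal G_k$ denote the history up to and including the choice of $H^k$. Step 4 is well defined by [4, Lemma 5]. The iterates are feasible, and

$$f(x^k)-f(x^{k+1})\ge\alpha\lambda^k|z^k|,\qquad \|x^{k+1}-x^k\|\le2\lambda^k\|d^k\|. \tag{8}$$

For $m=0$ and $H^k$ equal to the identity, Algorithm 1 is the GS method with non-normalized directions [2] and stationarity tolerance $\sqrt\nu\,\epsilon^k$.

The next definition describes a large, well spread sample. The lemma after it allows us to argue as if the algorithm had drawn such a sample from a ball of our choice.

**Definition 2** The sets $\mathcal B_i$ in (4) form an *$\eta$-rich family* for the ball $\mathbb B_\rho(\hat x)$ if, for every $i\in I_0$, we have $\mathcal B_i\subset\{x\}\cup\mathbb B_\rho(\hat x)$ and

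$$c_i(\hat x+w)-c_i(\hat x)\le\max_{x'\in\mathcal B_i}\nabla c_i(x')^Tw+\eta\rho\qquad\text{whenever }\|w\|\le\rho/2. \tag{9}$$

**Lemma 2** *For $L,\eta>0$ and $\kappa\in(0,1]$ there is $\pi=\pi(n,m,p,L,\eta,\kappa)>0$ with the following property. Condition on $\mathcal G_k$ and write $(x,\epsilon,H)=(x^k,\epsilon^k,H^k)$. Let all $c_i$ be $L$-Lipschitz on $\mathbb B_\epsilon(x)$, let $\mathbb B_\rho(\hat x)\subset\mathbb B_\epsilon(x)$ with $\rho\ge\kappa\epsilon$, and let $\omega>0$. Suppose that, for every $\eta$-rich family for $\mathbb B_\rho(\hat x)$, the solution of (4) satisfies*

$$|z|\le\nu\epsilon^2,\quad\text{or}\quad \psi_x(x+\lambda d)<\alpha\lambda z\le-\omega\ \text{ for some }\lambda\in\Lambda. \tag{10}$$

*Then, with probability at least $\pi$, iteration $k$ reduces the radius or lowers $f$ by at least $\omega$.*

*Proof* We first show that large samples are likely to be rich. The function $h(w)=c_i(\hat x+\rho w)/\rho$ is $L$-Lipschitz on the unit ball. Put $\tau=\min\{1/2,\eta/(5L)\}$ and fix $w$ with $\|w\|\le1/2$. Let $X=tw+\xi$, where $t$ and $\xi$ are independent and uniform on $[0,1]$ and $\mathbb B_\tau(0)$. Set $Y=\nabla h(X)^Tw$. Then $|Y|\le L/2$, and Fubini's theorem gives

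$$\mathbb EY=\mathbb E[h(w+\xi)-h(\xi)]\ge h(w)-h(0)-2L\tau .$$

Since $Y-\mathbb EY\le L$, we have $\mathbb P(Y\ge\mathbb EY-L\tau)\ge\tau/(1+\tau)\ge\tau/2$. The density of $X$ is at most $\tau^{-n}$ times the uniform density on the unit ball. Hence the set

$$A_w=\{x'\in\mathbb B_1(0):\ \nabla h(x')^Tw\ge h(w)-h(0)-3L\tau\}$$

has relative volume at least $\tau^{n+1}/2$.

Take a finite $\tau$-net of $\mathbb B_{1/2}(0)$. A sample that meets $A_w$ for every $w$ in the net satisfies (9) after rescaling, because passing to the nearest net point costs at most $2L\tau$. Therefore there is $N\ge p$, depending only on $n,m,p,L,\eta$, with the following property. If $N$ independent uniform points of $\mathbb B_\rho(\hat x)$ are drawn for each function, then together with $x$ they form an $\eta$-rich family with probability at least $1/2$. On that event the solution of (4) satisfies (10).

By Lemma 1(iii) and $p\ge n+1$, the same solution is obtained from some selection of $p$ of the $N$ points for each function. There are $\binom Np^{m+1}$ selections, and each fixed selection is an independent uniform sample of size $p$. By the union bound, a sample of size $p$ from $\mathbb B_\rho(\hat x)$ yields (10) with probability at least $\frac12\binom Np^{-(m+1)}$.

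Finally, all points drawn in Step 1 fall in $\mathbb B_\rho(\hat x)$ with probability at least $\kappa^{np(m+1)}$. Given this event, they are independent and uniform in that ball. So $(d^k,z^k)$ satisfies (10) with probability at least

$$\pi=\tfrac12\,\kappa^{np(m+1)}\binom Np^{-(m+1)} .$$

If (10) holds and the radius is not reduced, then $\lambda^k\ge\lambda$, and (8) gives a decrease of at least $\omega$. □

**Remark 2** Averaging gradients along a perturbed segment is the device of [8, 9]. Counting the small subsets that determine a solution is familiar from randomized linear programming [20] and the scenario approach [21].

## 4 Linear convergence

Assumptions 1 and 2 hold throughout this section. We often use that $(\beta\bar\lambda,\bar\lambda]$ contains a point of $\Lambda$ whenever $0<\bar\lambda\le1$. We also need the following consequence of the strong law for bounded martingale differences.

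**(M)** Let $E_k\in\mathcal G_k$ and $S_k\in\mathcal G_{k+1}$ satisfy $\mathbb P(S_k\mid\mathcal G_k)\ge\pi$ on $E_k$. Almost surely, if $E_k$ occurs for all large $k$, then $\liminf_k k^{-1}\#\{j<k: S_j\text{ occurs}\}\ge\pi$.

The first lemma is essentially the global convergence result of [4]. We include a short proof based on Lemma 2.

**Lemma 3** *With probability one, if $\{x^k\}$ is bounded, then $\|x^{k+1}-x^k\|\to0$, $\epsilon^k\to0$, and every cluster point is a Fritz John point.*

*Proof* On a bounded run $f(x^k)$ converges. By (5) and (8),

$$\|x^{k+1}-x^k\|^2\le\frac4{\alpha a}\big(f(x^k)-f(x^{k+1})\big)\to0 .$$

Fix an integer $T$ and a value $\epsilon=\gamma^j\epsilon^0$. Let $L$ be a Lipschitz constant for the data on $\mathbb B_{T+2\epsilon}(0)$, and put $\bar\lambda=\min\{1,a\epsilon/(2L)\}$ and $\eta=(1-\alpha)\beta\bar\lambda\nu\epsilon$. Suppose that $\|x\|\le T$, that the family is $\eta$-rich for $\mathbb B_\epsilon(x)$, and that $|z|>\nu\epsilon^2$. For $\lambda\in\Lambda\cap(\beta\bar\lambda,\bar\lambda]$ we have $\|\lambda d\|\le\epsilon/2$, so (3), (6) and (9) give

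$$\psi_x(x+\lambda d)\le\lambda z+\eta\epsilon<\alpha\lambda z\le-\alpha\beta\bar\lambda\nu\epsilon^2 .$$

Since $f$ is bounded below on $\mathbb B_T(0)$, Lemma 2 and (M) show that the event "$\|x^k\|\le T$ and $\epsilon^k=\epsilon$ for all large $k$" has probability zero. There are countably many pairs $(T,j)$, so $\epsilon^k\to0$ on almost every bounded run.

Consider such a run, and suppose that a cluster point $x'$ is not a Fritz John point. By (5) and upper semicontinuity of the Clarke subdifferential, there are $t,\zeta>0$ such that $|z^k|\ge\zeta$ for all large $k$ with $x^k\in\mathbb B_{2t}(x')$. Late reductions of the radius therefore occur outside this ball. So the iterates pass infinitely often from $\mathbb B_t(x')$ to the complement of $\mathbb B_{2t}(x')$. By (8) and Lemma 1(ii), a late step starting in $\mathbb B_{2t}(x')$ lowers $f$ by at least a fixed multiple of its length. Each passage thus lowers $f$ by a fixed amount, which is impossible. □

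For the rest of the section, $x^*$ is a nondegenerate KKT point and $L$ is a Lipschitz constant for the data near $x^*$. For $x\in\mathcal F\cap\mathcal D$ near $x^*$, let $y$ be the nearest point of $\mathcal M$, so that $x-y\in N_y$. Define

$$R=\|x-x^*\|,\qquad u=f(x)-f(x^*),\qquad \delta=\|x-y\|,\qquad s=\sum_{i\in J}s_i,$$

$$g_i=\nabla_{\mathcal M}c_i(y),\qquad r=r(y)=\operatorname{dist}\big(g_0,\operatorname{span}\{g_i:i\in J\}\big).$$

If $\delta>0$, put $\hat w=(x-y)/\delta$. Note that $\delta\le R$ and $\|y-x^*\|\le2R$.

The estimates below are asserted for $R+\epsilon$ sufficiently small. The notation $A\lesssim B$ means $A\le KB$, where $K$ depends only on the problem, on $x^*$, on $a,b$ and on the parameters of the algorithm. A term $o(1)$ tends to zero with $R+\epsilon$, uniformly in $H$ and in the sets $\mathcal B_i$.

**Lemma 4** *We have $R\lesssim\delta+s+r$. If $u\ge0$, then also*

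$$u\lesssim\delta+s+r^2,\qquad \delta+s\lesssim u+R^2. \tag{11}$$

*Proof* For $i\in J$ we have $|c_i(y)|\le s_i+L\delta$. By (N3) and the implicit function theorem, there is $y'\in\mathcal M^*$ with $\|y-y'\|\lesssim\delta+s$. The function $r(\cdot)$ is Lipschitz on $\mathcal M$ near $x^*$, and on $\mathcal M^*$ it equals $\|\nabla_{\mathcal M^*}f\|$. Hence (N4) gives $\|y'-x^*\|\lesssim r(y')\lesssim r+\delta+s$. The first claim follows.

Next,

$$\mu_0^*u=[\ell(x)-\ell(y)]+\sum_{i\in J}\mu_i^*s_i+[\ell(y)-\ell(x^*)].$$

By (N2) and (N5), the first bracket lies between $\sigma\delta/2$ and $L\delta$. The last bracket is $O(R^2)$ because $\nabla_{\mathcal M}\ell(x^*)=0$. Together with the first claim, this proves (11). □

**Lemma 5** *There are $\kappa_0\in(0,1/2]$ and $\zeta>0$ with the following property. Let $(d,z)$ solve (4) for arbitrary finite sets $\mathcal B_i\subset\mathbb B_\epsilon(x)$, and let $\Delta$ be the largest distance from $y$ to a point of these sets.*

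(i) *We have $s\lesssim|z|$ and $r\lesssim\sqrt{|z|}+\Delta$.*

(ii) *If $\delta>0$ and all $\mathcal B_i$ lie in the cone $\mathcal C=\{y+t(\hat w+\xi): t>0,\ \|\xi\|\le\kappa_0\}$, then $|z|\ge\zeta$.*

(iii) *We have $R\lesssim\sqrt{|z|}+\epsilon$.*

*Proof* Take $\mu_i,v_i$ from Lemma 1. Note that $|z|\lesssim\sqrt{|z|}$ and $\Delta\le\delta+\epsilon=o(1)$. The slacks $s_i$, $i\notin J_0$, are bounded away from zero, so (5) gives $\sum_{i\notin J_0}\mu_i\lesssim|z|$. Using (5) again and then (N1),

$$\Big\|\sum_{i\in J_0}\mu_iv_i\Big\|\lesssim\sqrt{|z|},\qquad \Big\|\sum_{i\in J_0}\mu_ig_i\Big\|\lesssim\sqrt{|z|}+\Delta. \tag{12}$$

By (N3), the linear map

$$(\mu_i)_{i\in J_0}\mapsto\Big(\sum_{i\in J_0}\mu_i\nabla_{\mathcal M}c_i(x^*),\ \sum_{i\in J_0}\mu_i\Big)$$

is injective and sends $\mu^*$ to $(0,1)$. Therefore

$$|\mu_i-\mu_i^*|\lesssim\sqrt{|z|}+o(1),\qquad i\in J_0. \tag{13}$$

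(i) If $|z|$ is below a fixed threshold, (13) gives $\mu_i\ge\mu_i^*/2$ for $i\in J_0$. The two bounds then follow from (5) and (12), since $\mu_0r\le\|\sum_{J_0}\mu_ig_i\|$. Above the threshold they hold because $s$ and $r$ are bounded.

(ii) Let $\kappa_0=\min\{1/2,\sigma/(4L)\}$. Apply the inequality in (N2) to $w=t(\hat w+\xi)$, divide by $t$, and take convex combinations. This yields

$$v_i^T\hat w\ge c_i'(y;\hat w)-2L\kappa_0-o(1),\qquad i\in J_0 .$$

By (N5), $\sum_{J_0}\mu_i^*v_i^T\hat w\ge\sigma/2-o(1)$. By (12) and (13), the same sum is at most $K\sqrt{|z|}+o(1)$. So $|z|$ is bounded away from zero.

(iii) If $\epsilon\le\kappa_0\delta$, then $\mathbb B_\epsilon(x)\subset\mathcal C$, and the claim follows from (ii). Otherwise $\delta\lesssim\epsilon$ and $\Delta\lesssim\epsilon$, and it follows from (i) and Lemma 4. □

Part (iii) is a constrained analogue of the linear growth of the Goldstein modulus in [14]. We deduce from it that a convergent run obeys a quadratic growth inequality, even if $x^*$ is a saddle point, and that its radius never becomes too small. A subscript $k$ refers to the iterate $x^k$.

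**Lemma 6** *There is a deterministic constant $K_0$ such that every run with $x^k\to x^*$ and $\epsilon^k\to0$ satisfies, for all large $k$,*

$$R_k^2\le K_0u_k,\qquad u_k\le K_0\epsilon^k. \tag{14}$$

*Proof* On such a run $u_k$ decreases to zero. Let $k$ be large. If Step 4 is executed, then $\nu(\epsilon^k)^2<|z^k|$, and Lemma 5(iii) gives $R_k\lesssim\sqrt{|z^k|}$. By (5) and (8),

$$R_k^2-R_{k+1}^2\le2R_k\|x^{k+1}-x^k\|\lesssim\lambda^k|z^k|\lesssim u_k-u_{k+1}.$$

The same inequality is trivial if the radius is reduced. Summing from $k$ to infinity proves the first bound.

If the radius is reduced at a late iteration $k$, then Lemma 5(iii) gives $u_k\le LR_k\lesssim\epsilon^k=\epsilon^{k+1}/\gamma$. Until the next reduction the radius is constant and $u$ does not increase. This proves the second bound. □

The following lemma is the main step.

**Lemma 7** *There are $\pi,\chi\in(0,1)$ and $t_0>0$ such that, whenever $R_k+\epsilon^k\le t_0$ and (14) holds,*

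$$\mathbb P\big(\epsilon^{k+1}=\gamma\epsilon^k\ \text{ or }\ u_{k+1}\le(1-\chi)u_k\ \big|\ \mathcal G_k\big)\ge\pi .$$

*Proof* We drop the index $k$. The claim is trivial for $u=0$, so let $u>0$. By (11) and (14),

$$R\lesssim\sqrt u,\qquad \delta+s\lesssim u\le K_0\epsilon. \tag{15}$$

We verify the hypothesis of Lemma 2 with $\omega$ equal to a fixed multiple of $u$. There are two cases, separated by a constant $\theta$ that is fixed in the first.

*Case I: $\delta\le\theta u$.* Let $\theta\le\min\{1,1/(2K_0)\}$, $\kappa\le1/2$ and $\eta\le\sigma/8$. These constants will be decreased below, and the implied constants do not depend on them. Since $\delta\le\epsilon/2$, the ball $\mathbb B_{\kappa\epsilon}(y)$ lies in $\mathbb B_\epsilon(x)$. Take an $\eta$-rich family for this ball, and assume that $|z|>\nu\epsilon^2$. Here $\Delta\le\kappa\epsilon+u$.

Apply (9) with $\|w\|=\kappa\epsilon/2$. By (N2) and positive homogeneity, for all $w\in\mathbb R^n$ and $i\in J_0$,

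$$c_i'(y;w)\le\max_{x'\in\mathcal B_i}\nabla c_i(x')^Tw+(2\eta+o(1))\|w\| .$$

Write $d=d_T+d_N$ with $d_T\in T_y$ and $d_N\in N_y$. Choose $x'$ attaining the maximum for $w=d_N$. The corresponding constraint of (4), together with (N1), gives

$$-s_i+g_i^Td_T+c_i'(y;d_N)\le z+K\Delta\|d\|+(2\eta+o(1))\|d_N\|,\qquad i\in J_0. \tag{16}$$

Multiply (16) by $\mu_i^*$ and add. Using (N5), $\|\nabla_{\mathcal M}\ell(y)\|\lesssim R$, (5) and (15), we obtain

$$|z|+\frac\sigma2\|d_N\|\le s+K(R+\Delta)\|d\|\lesssim u+(\sqrt u+\Delta)\sqrt{|z|}.$$

It follows that

$$|z|+\|d_N\|\lesssim u+\Delta^2\lesssim u+\kappa^2\epsilon^2 .$$

Since $|z|>\nu\epsilon^2$, a small $\kappa$ forces $\epsilon^2\lesssim u$. Hence

$$|z|+\|d_N\|\lesssim u,\qquad \|d\|\lesssim\sqrt u,\qquad \Delta\lesssim(\kappa+o(1))\sqrt u. \tag{17}$$

In the other direction, (11) and Lemma 5(i) give

$$u\lesssim\delta+s+r^2\lesssim|z|+(\theta+\kappa^2+o(1))u .$$

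For small $\theta$ and $\kappa$ we conclude that

$$u\lesssim|z|. \tag{18}$$

Now let $\lambda\in(0,1]$ and $i\in J_0$. Lebourg's mean value theorem [17] and (N1) give the first of the following estimates, and (N2) gives the second:

$$c_i(y+\lambda d)-c_i(y+\lambda d_N)\le\lambda g_i^Td_T+K\lambda^2\|d\|^2,$$

$$c_i(y+\lambda d_N)-c_i(y)\le\lambda c_i'(y;d_N)+o(1)\,u .$$

Replacing $y$ by $x$ changes $c_i(y+\lambda d)-c_i(y)$ by at most $2L\delta\le2L\theta u$. Combining these facts with (16)–(18) and $s_i\ge0$, we find a constant $K_1$ such that

$$-s_i+c_i(x+\lambda d)-c_i(x)\le\lambda z+K_1|z|\big(\lambda(\kappa+\eta+\lambda)+\theta+o(1)\big).$$

Fix $\kappa$, $\eta$ and $\bar\lambda\le1$ so small that $K_1(\kappa+\eta+\bar\lambda)\le(1-\alpha)/2$. Then fix $\theta$ so small that $K_1\theta\le(1-\alpha)\beta\bar\lambda/4$. For $\lambda\in\Lambda\cap(\beta\bar\lambda,\bar\lambda]$, the right-hand side is less than $\alpha\lambda z$.

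For $i\notin J_0$ we also have $c_i(x+\lambda d)<\alpha\lambda z$, because $c_i(x^*)<0$ while $d$ and $z$ are $o(1)$. By (3), $\psi_x(x+\lambda d)<\alpha\lambda z$. By (18), $\alpha\lambda|z|$ is at least a fixed multiple of $u$. So (10) holds.

*Case II: $\delta>\theta u$.* Put

$$t=\delta+\epsilon/2,\qquad \hat x=y+t\hat w=x+(\epsilon/2)\hat w .$$

By (15), $t\lesssim\epsilon$. We can therefore fix a constant $\kappa'\le\kappa_0$ such that $\rho=\kappa't\le\epsilon/2$. Then $\rho\ge\kappa'\epsilon/2$ and $\mathbb B_\rho(\hat x)\subset\mathbb B_\epsilon(x)$. Put

$$\eta'=\frac{(1-\alpha)\beta a\zeta}{4L},\qquad \bar\lambda=\frac{a\kappa'\delta}{2L},$$

and take an $\eta'$-rich family for $\mathbb B_\rho(\hat x)$. This ball and the point $x$ both lie in the cone $\mathcal C$. Lemma 5(ii) gives $|z|\ge\zeta$.

We transfer (9) from the scale $t$ to the scale $\delta$. By (N2), for $i\in J_0$ and $\|\xi\|\le\kappa'/2$, both quotients

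$$\frac{c_i(x+\delta\xi)-c_i(x)}{\delta}\qquad\text{and}\qquad\frac{c_i(\hat x+t\xi)-c_i(\hat x)}{t}$$

equal $c_i'(y;\hat w+\xi)-c_i'(y;\hat w)+o(1)$. Hence (9) implies

$$c_i(x+\delta\xi)-c_i(x)\le\delta\Big(\max_{x'\in\mathcal B_i}\nabla c_i(x')^T\xi+\eta'\kappa'+o(1)\Big). \tag{19}$$

Since $\bar\lambda=o(1)$, there is $\lambda\in\Lambda\cap(\beta\bar\lambda,\bar\lambda]$. By Lemma 1(ii), the vector $\xi=\lambda d/\delta$ satisfies $\|\xi\|\le\kappa'/2$. Moreover $(1-\alpha)\lambda|z|>2\eta'\kappa'\delta$. From (6) and (19),

$$-s_i+c_i(x+\lambda d)-c_i(x)\le\lambda z+\delta(\eta'\kappa'+o(1))<\alpha\lambda z,\qquad i\in J_0 .$$

For $i\notin J_0$ we have $c_i(x+\lambda d)<\alpha\lambda z$, because $\lambda d$ and $\lambda z$ are $o(1)$. Finally, $\alpha\lambda|z|$ is at least a fixed multiple of $\delta$, and $\delta>\theta u$. So (10) holds in this case too.

In both cases, the richness tolerance and the lower bound on $\rho/\epsilon$ are fixed constants. Lemma 2 completes the proof. □

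We can now state the first main result.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold, and let $x^*$ be a nondegenerate KKT point of (1). There is $q\in(0,1)$, depending only on the problem, on $x^*$, on $a,b$ and on the parameters $\alpha,\beta,\gamma,\nu,p$, such that the following holds with probability one. If the iterates of Algorithm 1 converge to $x^*$, then*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le q,\qquad \limsup_{k\to\infty}\big(f(x^k)-f(x^*)\big)^{1/k}\le q^2 .$$

*Proof* Let $E_k$ be the event that $R_k+\epsilon^k\le t_0$ and (14) holds, and let $S_k$ be the event whose probability is bounded in Lemma 7. By Lemmas 3 and 6, on almost every run converging to $x^*$, $E_k$ occurs for all large $k$. By Lemma 7 and (M), the indices at which $S_k$ occurs then have lower density at least $\pi$.

On such a run, $\Phi_k=u_k\epsilon^k$ is nonnegative and nonincreasing. When $S_k$ occurs, $\Phi_{k+1}\le\vartheta\Phi_k$ with $\vartheta=\max\{\gamma,1-\chi\}<1$. Hence $\limsup_k\Phi_k^{1/k}\le\vartheta^\pi$. By (14),

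$$R_k^4\le K_0^2u_k^2\le K_0^3\Phi_k$$

for all large $k$. The theorem follows with $q=\vartheta^{\pi/4}$. □

**Remark 3**

(i) Each iteration uses at most $(m+1)(p+1)$ gradients. So almost every run converging to $x^*$ reaches accuracy $\tau$ after $O(\log(1/\tau))$ gradient evaluations as $\tau\downarrow0$.

(ii) The order of convergence cannot be improved, whatever the matrices $H^k$. Take $n=m=1$, $f(x)=x$ and $c_1(x)=-x$, for which $x^*=0$ is nondegenerate. Every feasible pair of (4) has $z\ge-x/2$, and $(d,z)=(-x/2,-x/2)$ is feasible. The solution therefore has $d\ge-x/2$, so $x^k\ge2^{-k}x^0$.

## 5 Generic problems

In this section the data are locally Lipschitz and *definable* in an o-minimal structure on the real field [22]. This covers semialgebraic functions, and functions built from them with exponentials and logarithms. We consider the problems

$$\min_x\ f(x)-\bar v^Tx\quad\text{s.t.}\quad c_i(x)\le\bar c_i,\ \ i\in I, \tag{20}$$

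with parameters $(\bar v,\bar c)\in\mathbb R^n\times\mathbb R^m$. The dimension count below follows the pattern of Spingarn and Rockafellar [23] and of Drusvyatskiy, Ioffe and Lewis [24]; see also [19]. We use three groups of known facts.

**(F1)** [22] A definable set is a finite disjoint union of definable $C^2$ manifolds, on each of which finitely many given definable functions are $C^2$. In particular, Assumption 1 holds, and a definable function on a definable manifold is continuous almost everywhere. A definable null subset of a manifold has smaller dimension. Closures and definable images do not have larger dimension, and discrete definable sets are finite. The critical values of a definable $C^1$ map form a null set.

**(F2)** [25] A definable locally Lipschitz function $h$ is semismooth. That is, at each fixed $y$ it is directionally differentiable, and both $h(y+w)-h(y)$ and $v^Tw$ equal $h'(y;w)+o(\|w\|)$, uniformly in $v\in\bar\partial h(y+w)$.

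**(F3)** [26, 19] For such a function, $\mathbb R^n$ has a finite partition into definable $C^2$ manifolds $\mathcal M$ such that $h|_{\mathcal M}$ is $C^2$ and $h$ satisfies (N1) at every point of $\mathcal M$.

**Lemma 8** *There is a finite partition of $\mathbb R^n$ into definable $C^2$ manifolds $\mathcal M$ such that, for every $i\in I_0$, the restriction $c_i|_{\mathcal M}$ is $C^2$, conditions (N1) and (N2) hold at every point of $\mathcal M$, and $(y,w)\mapsto c_i'(y;w)$ is continuous on $\mathcal M\times\mathbb R^n$.*

*Proof* Condition (N1) passes to submanifolds, by projecting onto the smaller tangent space. By (F1) and (F3), we can therefore start from a partition on which it holds for all $c_i$.

Let $\mathcal M$ be one of the pieces. For $y\in\mathcal M$, let $\Theta(y,t)$ be the supremum of

$$\frac{|c_i(y+w)-c_i(y)-c_i'(y;w)|+|v^Tw-c_i'(y;w)|}{\|w\|}$$

over $i\in I_0$, $0<\|w\|\le t$ and $v\in\bar\partial c_i(y+w)$. By (F2), the definable functions

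$$t_j(y)=\sup\{t\in(0,1]:\ \Theta(y,t)\le1/j\},\qquad j=1,2,\dots,$$

are positive. At almost every point of $\mathcal M$, all the $t_j$ and all the functions $c_i'(\cdot\,;w)$ with $w\in\mathbb Q^n$ are continuous relative to $\mathcal M$. At such a point each $t_j$ is locally bounded away from zero, which gives (N2). Joint continuity follows there as well, since $c_i'(y;\cdot)$ is Lipschitz with a locally uniform constant.

The points at which (N2) or joint continuity fails thus form a definable null subset of $\mathcal M$. Its closure in $\mathcal M$ has smaller dimension. Remove this closure from $\mathcal M$, partition it by (F1), and repeat the argument on the new pieces. The process ends because the dimension drops at each stage. □

**Lemma 9** *For almost every $(\bar v,\bar c)$, problem (20) has the following properties.*

(i) *It has finitely many Fritz John points, and they are KKT points.*

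(ii) *Every local minimizer is a nondegenerate KKT point.*

(iii) *If all $c_i$, $i\in I_0$, are Clarke regular, then every Fritz John point is a nondegenerate KKT point.*

*Proof* The conclusions of Lemma 8 are unaffected by adding affine functions to the data. Fix a piece $\mathcal M$ and a set $J\subset I$. There are finitely many such pairs, so it suffices to treat the Fritz John points that lie in $\mathcal M$ and have active set $J$. We exclude three sets of parameters.

First, for almost every $\bar c$, the vector $(\bar c_i)_{i\in J}$ is a regular value of $(c_i|_{\mathcal M})_{i\in J}$. Fix such a $\bar c$. The gradients $\nabla_{\mathcal M}c_i$, $i\in J$, are then independent on

$$\mathcal M^*=\{x\in\mathcal M: c_i(x)=\bar c_i,\ i\in J\},$$

which is empty or a $C^2$ manifold of dimension $\dim\mathcal M-|J|$.

Second, for almost every $\bar v$, all critical points of $f-\bar v^Tx$ on $\mathcal M^*$ have nonsingular Hessians. This is Sard's theorem for the map $(x,\xi)\mapsto\nabla_{\mathcal M^*}f(x)+\xi$ on the normal bundle of $\mathcal M^*$. The critical points then form a discrete, hence finite, set.

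Third, for $\omega\in\mathbb R^J$ put $\ell_\omega=f+\sum_{i\in J}\omega_ic_i$. With $N_x$ the normal space of $\mathcal M$, define the closed convex set

$$Z(x,\omega)=\{\xi\in N_x:\ \xi^Tw\le\ell_\omega'(x;w)\ \text{ for all }w\in N_x\}.$$

The triples $(x,\omega,\xi)$ with $x\in\mathcal M^*$ and $\xi\in N_x$ form a definable set of dimension $n$. Those for which some $\omega_i$ vanishes, or $\xi$ lies on the boundary of $Z(x,\omega)$ in $N_x$, form a definable subset of smaller dimension. We require $\bar v$ to avoid the image of this subset under

$$(x,\omega,\xi)\mapsto\nabla_{\mathcal M}\ell_\omega(x)+\xi .$$

That image is null. The set of all excluded pairs $(\bar v,\bar c)$ is definable, and it is null by Fubini's theorem.

Now let $x^*\in\mathcal M$ be a Fritz John point with active set $J$. Project the Fritz John relation onto $T_{x^*}$, using (N1) with $w=0$. Linear independence shows that $\mu_0>0$, so $x^*$ is a KKT point. With $\omega_i=\mu_i/\mu_0\ge0$ we have

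$$\bar v=\nabla_{\mathcal M}\ell_\omega(x^*)+\xi$$

for some $\xi\in N_{x^*}$. Thus $x^*$ is one of the finitely many critical points on $\mathcal M^*$. This proves (i) and (N4). The third exclusion gives $\omega_i>0$, and hence (N3).

It remains to verify (N5). Suppose that $\xi\in Z(x^*,\omega)$. Since $\xi$ is not a boundary point, $\ell_\omega'(x^*;w)-\bar v^Tw>0$ for all unit vectors $w\in N_{x^*}$. The continuity in Lemma 8 then gives (N5). So it suffices to prove that $\xi\in Z(x^*,\omega)$.

In case (iii), the KKT relation reads $\bar v=v_0+\sum_J\omega_iv_i$ with $v_i\in\bar\partial c_i(x^*)$. Regularity gives $\ell_\omega'(x^*;w)\ge\bar v^Tw=\xi^Tw$ for all $w\in N_{x^*}$, as required.

In case (ii), suppose that $\ell_\omega'(x^*;w)<\xi^Tw$ for some $w\in N_{x^*}$. By (N1) and the mean value theorem,

$$c_i'(x^*;w+w_T)=c_i'(x^*;w)+\nabla_{\mathcal M}c_i(x^*)^Tw_T,\qquad w_T\in T_{x^*},\ i\in I_0 .$$

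Given $\tau>0$, linear independence allows us to choose $w_T$ so that this derivative equals $-\tau$ for every $i\in J$. The derivative of the objective of (20) along $w+w_T$ is then

$$\ell_\omega'(x^*;w)-\xi^Tw+\tau\sum_{i\in J}\omega_i ,$$

which is negative for small $\tau$. So $w+w_T$ is a feasible descent direction, contradicting local minimality. □

**Theorem 2** *Let $f,c_1,\dots,c_m$ be locally Lipschitz and definable in one o-minimal structure. For almost every $(\bar v,\bar c)$, the following holds. Apply Algorithm 1 to problem (20), from any starting point allowed in Step 0 and under Assumption 2. There is a deterministic $q\in(0,1)$ such that, with probability one, if $\{x^k\}$ is bounded, then:*

(i) *the whole sequence converges to a KKT point $x^*$ of (20);*

(ii) *if the data are Clarke regular, or if $x^*$ is a local minimizer, then*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le q .$$

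*Proof* Take $(\bar v,\bar c)$ as in Lemma 9. By Lemma 3, the steps of almost every bounded run tend to zero, so its set of cluster points is connected. This set consists of Fritz John points, of which there are finitely many. It is therefore a single KKT point, which proves (i).

In both cases of (ii), Lemma 9 shows that $x^*$ is nondegenerate. Apply Theorem 1 to each of the finitely many nondegenerate KKT points, and let $q<1$ be an upper bound for the resulting constants. □

**Remark 4**

(i) The iterates are bounded whenever the feasible points with objective value at most that of $x^0$ form a bounded set.

(ii) Convex functions, weakly convex functions and compositions of convex functions with smooth maps are Clarke regular. For convex data, the limit in Theorem 2 is a global minimizer.

(iii) The theorem concerns almost all parameters, and a given unperturbed problem may be exceptional. The test problem P1 of [4] is an example. The kinks of its objective and of its constraint cross at the solution, which forces $\mathcal M$ to be a point and violates (N3).

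## 6 Conclusions

We have shown that the feasible SQP-GS algorithm converges R-linearly, with probability one, whenever it converges to a nondegenerate KKT point. For generic definable problems with Clarke regular data, this describes almost every bounded run. No growing sample size, search over radii or knowledge of the active manifold is needed.

Three questions remain. The probability in Lemma 2 is very small, and the true dependence of the rate on the dimension is unknown. For nonregular data, our argument gives no rate at limits that violate (N5). It would also be useful to weaken the linear independence in (N3) to a condition of Mangasarian–Fromovitz type.
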